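\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\bary}{Bary}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\Pb}{\mathcal{P}_2}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Ob}{\mathcal{F}_\rho}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
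\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Geometric Sparse Coding in Wasserstein Space\\ Beyond Two Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein dictionary learning represents probability measures as barycenters of a few learned atoms. Mueller, Aeron, Murphy and Tasissa proved that for data on the geodesic between two atoms, their geometric sparse regularizer is minimized by those atoms. They left the case of three or more atoms open. We show that their inequality comes from a law of total variance, which also holds for $m$ arbitrary measures in $\R^d$ with affinely independent means. For every $m$ and $d$ we prove a stable form of the inequality under explicit regularity and conditioning assumptions on the generating atoms. From it we deduce that global minimizers of the regularized objective recover the atoms from finitely many noisy barycenters, with a rate, even if no atom is observed. Some assumption is necessary: for a competing dictionary that reconstructs the atoms and a data point, the inequality holds in general if and only if $m=2$ or $d=1$. For four Gaussians in the plane it can fail by an arbitrary factor, even when the competitor reconstructs every barycenter.
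\end{abstract}

\section{Introduction}

A learned dictionary is interpretable only if the data determine it. When data are modeled as averages of atoms, reconstruction alone often does not do this, since a simplex that contains the data can be enlarged at no cost. A regularizer has to choose among the dictionaries that fit, and one would like to know whether it chooses the one that produced the data.

We study this question for \emph{Wasserstein dictionary learning (WDL)} \citep{schmitz2018}, in which data and atoms are probability measures and the averages are Wasserstein barycenters \citep{agueh2011}. \citet{mueller2022,mueller2023} added to WDL a \emph{geometric sparse regularizer}, which charges each data point for its squared distances to the atoms it uses. The main theorem of \citet{mueller2022} concerns two atoms: prolonging the geodesic between them cannot lower the regularizer at any point of that geodesic. Its proof adds lengths along the geodesic, and the authors name $m\ge3$ atoms as an open direction. The difficulty is curvature. In dimension $d\ge2$, a barycenter of barycenters need not be the barycenter with the composed weights.

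\textbf{Summary of Contributions:} Theorem \ref{thm:identity} replaces the two-atom inequality by an identity. It holds for any number of atoms with affinely independent means, with no regularity or compatibility assumption on either dictionary. Theorem \ref{thm:counter} shows that the condition on the means cannot be relaxed by even one dimension. It also disproves the direct generalization of the two-atom theorem for all $m\ge4$ and $d\ge2$. Theorem \ref{thm:stable} is a stable inequality that allows inexact reconstruction and any $m$ and $d$; it covers curved families in which composing weights is only approximately correct. Theorem \ref{thm:recovery} turns this into a recovery guarantee for the regularized objective itself, with finite noisy data and with the minimization taken over all dictionaries of $m$ measures. To our knowledge these are the first guarantees for this regularizer in Wasserstein space with more than two atoms.

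\textbf{Notations and Preliminaries:} We write $\Delta^m$ for the probability simplex in $\R^m$, $\be_j$ for the standard basis vectors, and $|\x|$ for the Euclidean norm. The space $\Pb(\R^d)$ consists of the probability measures with $M_2(\mu):=\int|\x|^2d\mu<\infty$. For a random vector, $\|X\|:=(\E|X|^2)^{1/2}$, and $X\sim\mu$ means that $X$ has law $\mu$. A \emph{dictionary} is a tuple $\D=(\D_1,\dots,\D_m)\in\Pb(\R^d)^m$ with $m\ge2$. The theorems are proved in the appendices.

\section{Background and Related Work}

\textbf{Optimal Transport:} The distance $W_2(\mu,\nu)$ is the minimum of $\|X-Y\|$ over $X\sim\mu$ and $Y\sim\nu$. We call a minimizing pair \emph{optimal}. We use freely that couplings with a common marginal can be glued, and that a square-integrable pair $(X,\nabla\psi(X))$ with $\psi$ convex is optimal \citep{villani2003}. For $\lam\in\Delta^m$ let
\[
\Rg(\D,\lam;\mu):=\sum_{j=1}^m\lambda_jW_2^2(\D_j,\mu),
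\]
and let $\bary(\D,\lam)$ be the set of measures $\mu$ minimizing this quantity. The set is nonempty. It is a single measure if the atoms are absolutely continuous, and a Gaussian if they are nondegenerate Gaussians \citep{agueh2011}. The reconstruction error of $\mu$ is
\[
\Er(\D,\lam;\mu):=\inf\{W_2(\mu,\nu):\nu\in\bary(\D,\lam)\}.
\]

\textbf{Geometric Regularization:} For data $\mu_1,\dots,\mu_n$ and weights $\Lam=(\lam_1,\dots,\lam_n)$, the objective of \citet{mueller2022}, divided by $n$, is
\begin{equation}\label{eq:objective}
\Ob(\D,\Lam):=\frac1n\sum_{i=1}^n\Big[\Er(\D,\lam_i;\mu_i)^2+\rho\,\Rg(\D,\lam_i;\mu_i)\Big],\qquad\rho>0.
\end{equation}
For a fixed Euclidean dictionary, the same penalty selects the Delaunay simplex containing the data point \citep{tasissa2023,mueller2024}. \citet{cheng2023} describe the non-uniqueness of barycentric models for univariate time series and address it by regularization. \citet{mallery2026} learn dictionaries after linearizing Wasserstein space; they prove generalization bounds and examine recovery numerically. Barycenters are not associative in general \citep{boissard2015}, but those of compatible measures reduce to linear averages \citep{werenski2025}. Part (ii) of Theorem \ref{thm:identity} is the Euclidean variance decomposition transferred by this known reduction.

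\textbf{Stability of Barycenters:} Two of our tools are adapted from earlier work. Lemma \ref{lem:basic} collects the multimarginal and dual descriptions of barycenters \citep{agueh2011} and a bound on the residual of the fixed-point equation, a quantity used by \citet{alvarez2016} and \citet{werenski2022}. Lemma \ref{lem:bregman} is the stability argument for smooth, strongly convex potentials found in \citet{manole2024}. The condition $\beta-\alpha<1$ under which we use it comes from \citet{legouic2023}. In those papers the measures being averaged are given, whereas here they are unknown.

\section{Geometric Sparse Regularization With Many Atoms}

We compare a generating dictionary $\D$ with a competitor $\tD$ of the same size. A larger competitor could simply add a data point as an atom. A redundant atom of $\D$ could be moved onto a data point in the same way, so we exclude redundancy.

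\begin{definition}
A dictionary $\D$ is \emph{independent} if no measure is a barycenter of $\D$ for two different weight vectors. A dictionary $\tD$ \emph{reconstructs} $\mu$ if $\mu\in\bary(\tD,\bs)$ for some $\bs\in\Delta^m$. It \emph{contains} $\D$ if it reconstructs every barycenter of $\D$.
\end{definition}

Containment is the analogue of the hypothesis of \citet{mueller2022}. We will need only that $\tD$ reconstruct the atoms of $\D$ and the data point under consideration:
\begin{equation}\label{eq:rep}
\mu\in\bary(\D,\lam)\cap\bary(\tD,\bs),\qquad \D_j\in\bary(\tD,\ba_j)\quad(j=1,\dots,m),
\end{equation}
where $\ba_j=(a_{j1},\dots,a_{jm})\in\Delta^m$. For two atoms with unique barycenters, reconstructing the atoms is equivalent to containment. The question is whether \eqref{eq:rep} implies
\begin{equation}\label{eq:ineq}
\Rg(\D,\lam;\mu)\le\Rg(\tD,\bs;\mu).
\end{equation}

\textbf{A Law of Total Variance:} Our first result computes the difference of the two sides.

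\begin{theorem}\label{thm:identity}
Assume \eqref{eq:rep} and one of the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The means of $\D_1,\dots,\D_m$ are affinely independent.
\item $\D$ is independent, and there are pairwise optimal $Y_k\sim\tD_k$ with $\sum_ks_kY_k\sim\mu$ and $\sum_ka_{jk}Y_k\sim\D_j$ for all $j$.
\end{enumerate}
Then $\bs=\sum_j\lambda_j\ba_j$ and
\begin{equation}\label{eq:identity}
\Rg(\tD,\bs;\mu)=\Rg(\D,\lam;\mu)+\sum_{j=1}^m\lambda_j\,\Rg(\tD,\ba_j;\D_j).
\end{equation}
In particular \eqref{eq:ineq} holds. If all $\lambda_j>0$, it is strict unless $\tD$ is a permutation of $\D$.
\end{theorem}

For $m=2$, letting $(Y_1,Y_2)$ follow the optimal plan of the longer geodesic in (ii) gives the inequality in Theorem 1 and Corollary 1 of \citet{mueller2022}, with its exact defect. For $d=1$ the quantile functions always serve as the $Y_k$. Condition (i) involves only $\D$, and for $m\le d+1$ it holds on an open dense subset of $\Pb(\R^d)^m$.

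\textbf{The Effect of Curvature:} Independence alone does not imply \eqref{eq:ineq}.

\begin{theorem}\label{thm:counter}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every $m\ge3$ there are dictionaries $\D,\tD$ of $m$ absolutely continuous measures, with $\D$ independent, that satisfy \eqref{eq:rep} and
\[\Rg(\tD,\bs;\mu)=0<\Rg(\D,\lam;\mu).\]
If $m\le d+2$, the means of $\D$ can be taken to span an affine space of dimension $m-2$.
\item For every $m\ge4$ and $\eta>0$ there are dictionaries $\D,\tD$ of $m$ atoms, both with unique barycenters, such that $\D$ is independent, $\tD$ contains $\D$, and
\[\Rg(\tD,\bs;\mu)<\eta\,\Rg(\D,\lam;\mu)\]
for some $\mu,\lam,\bs$ as in \eqref{eq:rep}. For $m=4$ and $d=2$, all atoms can be nondegenerate Gaussians.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $m\ge2$ and $d\ge1$. Among dictionaries with unique barycenters, \eqref{eq:rep} implies \eqref{eq:ineq} for every independent $\D$ and every $\tD$ if and only if $m=2$ or $d=1$.
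\end{corollary}

\begin{proof}
If $m=2$ or $d=1$, the atoms of $\tD$ have a pairwise optimal coupling, and its averages are the barycenters of $\tD$ by Lemma \ref{lem:flat} and uniqueness. So Theorem \ref{thm:identity}(ii) applies. In the other cases use Theorem \ref{thm:counter}(i).
\end{proof}

In these examples the regularizer prefers a wrong dictionary. Take as data the atoms of $\D$ and sufficiently many copies of $\mu$. Then $\tD$ reconstructs the data exactly and has a smaller objective \eqref{eq:objective} than the generating atoms and weights, for every $\rho>0$.

\textbf{A Stable Inequality for Any Number of Atoms:} The means are affinely independent exactly when some affine map $F:\R^d\to\R^m$ satisfies $\int F\,d\D_j=\be_j$ for all $j$. To go beyond $m=d+1$ we let $F$ bend, and measure the bending by a constant $K$. We assume either \textbf{A0}, or both \textbf{A1} and \textbf{A2}. Here $\R^m$ carries the $\ell^1$ norm, and Jacobians carry the operator norm from $\ell^2$ to $\ell^1$.

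\textbf{A0:} The atoms have affinely independent means, or $d=1$ and they have affinely independent quantile functions in $L^2(0,1)$. Let $\Phi$ be a $G$-Lipschitz affine map sending the mean (respectively, the quantile function) of $\D_j$ to $\be_j$. Choose $L\ge1/G$ with $M_2(\D_j)\le L^2/4$ for all $j$, and set $K=0$ and $\gamma=\kappa=1$.

\textbf{A1:} There is a map $F:\R^d\to\R^m$ with $K$-Lipschitz Jacobian such that $\int F\,d\D_j=\be_j$ for all $j$. The constants $G,L$ satisfy $GL\ge1$, and every barycenter $\nu$ of $\D$ has $\|\nabla F\|_{L^2(\nu)}\le G$ and $\max_jW_2(\D_j,\nu)\le L$.

\textbf{A2:} For each $j$, $\mu=(\nabla\psi_j)_\#\D_j$ for an $\alpha$-strongly convex function $\psi_j:\R^d\to\R$ with $\beta$-Lipschitz gradient, where $0<\alpha\le\beta<\alpha+1$. Set $\gamma=1-\beta+\alpha$ and $\kappa=\beta/\alpha$.

None of these assumptions mentions the competitor, whose atoms may be singular.

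\begin{theorem}\label{thm:stable}
Let $\mu\in\bary(\D,\lam)$, and assume \textbf{A0} or \textbf{A1}--\textbf{A2}. For any $\tD\in\Pb(\R^d)^m$ and $\bs,\ba_1,\dots,\ba_m\in\Delta^m$, put
\[
\eps_0=\Er(\tD,\bs;\mu),\qquad\eps_j=\Er(\tD,\ba_j;\D_j),\qquad r_j=\Rg(\tD,\ba_j;\D_j).
\]
Suppose that for some $H\ge L$ and all $j=1,\dots,m$,
\begin{equation}\label{eq:small}
\eps_j\le\frac1{4G},\qquad r_j\le H^2,\qquad 40\,\kappa KGLH^2\le\gamma.
\end{equation}
Then
\begin{equation}\label{eq:stable}
\Rg(\tD,\bs;\mu)\ \ge\ \Rg(\D,\lam;\mu)+\frac\gamma2\sum_{j=1}^m\lambda_jr_j-10GH^2\Big(\eps_0+\sum_{j=1}^m\lambda_j\eps_j\Big).
\end{equation}
Moreover, for every $j$,
\begin{equation}\label{eq:atoms}
\min_kW_2(\tD_k,\D_j)\le\eps_j+4\sqrt\kappa\,Gr_j,\qquad \max_kW_2(\tD_k,\D_j)\le12\sqrt\kappa\,GH^2.
\end{equation}
\end{theorem}

Under exact reconstruction the last term of \eqref{eq:stable} vanishes. Curvature then costs only a fraction of the defect in \eqref{eq:identity}, and leaves no additive error. The condition on $K$ is void under \textbf{A0}. The next result shows that it can be met for every $m$ and $d$.

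\begin{proposition}\label{prop:examples}
Let $\nu\in\Pb(\R^d)$, and let $u_1,\dots,u_m:\R^d\to\R$ have Lipschitz gradients that are affinely independent in $L^2(\nu)$. Put $\D_j=(\mathrm{id}+h\nabla u_j)_\#\nu$. As $h\downarrow0$, \textbf{A1} holds with $GL=O(1)$ and $KL^2=O(h)$. Assumption \textbf{A2} holds with $\alpha,\beta=1+O(h)$
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item at $\mu=\nu$, which lies in $\bary(\D,\lam)$, if $\sum_j\lambda_ju_j=0$;
\item at every barycenter, if each $u_j$ is a sum of functions of single coordinates;
\item at every barycenter, if $\nu$ is a nondegenerate Gaussian and the $u_j$ are quadratic.
\end{enumerate}
\end{proposition}

The Gaussians in (c) need not have commuting covariances, and they may all have the same mean.

\section{Recovery of the Generating Dictionary}

We now turn to the objective \eqref{eq:objective}. Let $\mu_i^*\in\bary(\D,\lam_i)$ for $i=1,\dots,n$, and let the observations $\mu_i$ be perturbations of the $\mu_i^*$. The data have to come near each atom, as in near-separable matrix factorization \citep{gillis2014}. We quantify this by
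\[
q(t):=\min_{1\le j\le m}\frac1n\,\#\{i:(\lam_i)_j\ge1-t\},\qquad t_0:=\frac1{16GL}.
\]

\begin{theorem}\label{thm:recovery}
Assume \textbf{A0}, or assume \textbf{A1} together with \textbf{A2} at every $\mu_i^*$ for the same $\alpha,\beta$. Suppose $q(t_0)\ge p>0$. There are $c_0\in(0,t_0]$ and $C_0$, depending only on $GL$, $p$, $\gamma$ and $\kappa$, with the following property. Let $\rho>0$ and $t\ge0$ satisfy $q(t)>0$ and
\[
KL^2\le c_0,\qquad t+\frac{\rho}{q(t)}\le c_0,\qquad\max_iW_2(\mu_i,\mu_i^*)\le\rho L.
\]
If $\tD\in\Pb(\R^d)^m$ and $\bS\in(\Delta^m)^n$ satisfy $\Ob(\tD,\bS)\le\Ob(\D,\Lam)$, then after a permutation of the atoms,
\[
\max_jW_2(\tD_j,\D_j)\le C_0L\Big(t+\frac{\rho}{q(t)}\Big).
\]
\end{theorem}

The theorem applies to every global minimizer, and it assumes no bound on $\tD$. Suppose each atom accounts for a fixed fraction of the $\mu_i^*$ and the noise has a small size $\delta$. Then $t=0$ and $\rho=\delta/L$ give an error $O(\delta)$. No method has a better order, because translating every measure by a vector of length $\delta$ cannot be distinguished from noise.

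\begin{corollary}
Assume \textbf{A0}, or \textbf{A1} together with \textbf{A2} at every barycenter for the same $\alpha,\beta$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Suppose $q(0)>0$, $q(t_0)\ge p$ and $KL^2\le c_0$. Up to permutation, $\D$ is the only dictionary minimizing $\sum_i\Rg(\tD,\bs_i;\mu_i^*)$ subject to $\mu_i^*\in\bary(\tD,\bs_i)$ for all $i$.
\item Let the $\lam_i$ be independent and uniform on $\Delta^m$. Put $p=t_0^{m-1}/2$ and
\[t=\max\Big\{\rho^{1/m},\ \Big(\frac{8\log n}{n}\Big)^{1/(m-1)}\Big\}.\]
Suppose $KL^2\le c_0$, $3t\le c_0$ and $\max_iW_2(\mu_i,\mu_i^*)\le\rho L$. With probability at least $1-2m/n$, every global minimizer of \eqref{eq:objective} satisfies $\max_jW_2(\tD_j,\D_j)\le3C_0Lt$ after a permutation.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\mu_i=\mu_i^*$. A feasible pair whose regularizer is at most that of $(\D,\Lam)$ has $\Ob(\tD,\bS)\le\Ob(\D,\Lam)$ for all $\rho$. Apply Theorem \ref{thm:recovery} with $t=0$ and let $\rho\to0$. For (ii), the event $(\lam_i)_j\ge1-\tau$ has probability $\tau^{m-1}$. By the Chernoff bound, $q(\tau)<\tau^{m-1}/2$ has probability at most $me^{-n\tau^{m-1}/8}\le m/n$ for each $\tau\in\{t,t_0\}$. Outside these two events, $q(t_0)\ge p$ and $t+\rho/q(t)\le3t$.
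\end{proof}

Uniform weights are the sampling scheme used within each digit class in the synthetic experiment of \citet{mueller2022}. Under that scheme, almost surely none of the noiseless data points has the weights of an atom.

\section{Conclusion}

The geometric sparse regularizer identifies the generating atoms whenever their means are affinely independent, and for any number of atoms that are regular and well conditioned. The identification survives finite sampling, noise and a positive regularization parameter. Unlike the two-atom theorem, it does not hold for all dictionaries.

\textbf{Future Work:} One case of \eqref{eq:ineq} is not decided here: three atoms with collinear means in dimension $d\ge2$, against a competitor that contains $\D$ and has unique barycenters. If non-unique barycenters are allowed, it fails by the remark at the end of Appendix \ref{app:counter}. For $K>0$ our positive results are perturbative, and we do not claim that \eqref{eq:small} or the rate for uniform weights is optimal. Our guarantees concern the exact objective, so entropic approximations and the convergence of particular algorithms remain to be studied.

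\begin{thebibliography}{99}\small

\bibitem[Agueh and Carlier(2011)]{agueh2011}
M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM Journal on Mathematical Analysis}, 43(2):904--924, 2011.

\bibitem[\'Alvarez-Esteban et~al.(2016)]{alvarez2016}
P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos, and C.~Matr\'an. A fixed-point approach to barycenters in Wasserstein space. \emph{Journal of Mathematical Analysis and Applications}, 441(2):744--762, 2016.

\bibitem[Boissard et~al.(2015)]{boissard2015}
E.~Boissard, T.~Le~Gouic, and J.-M. Loubes. Distribution's template estimate with Wasserstein metrics. \emph{Bernoulli}, 21(2):740--759, 2015.

\bibitem[Cheng et~al.(2023)]{cheng2023}
K.~C. Cheng, E.~L. Miller, M.~C. Hughes, and S.~Aeron. Nonparametric and regularized dynamical Wasserstein barycenters for sequential observations. \emph{IEEE Transactions on Signal Processing}, 71, 2023. arXiv:2210.01918.

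\bibitem[Gillis and Vavasis(2014)]{gillis2014}
N.~Gillis and S.~A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 36(4):698--714, 2014.

\bibitem[Le~Gouic et~al.(2023)]{legouic2023}
T.~Le~Gouic, Q.~Paris, P.~Rigollet, and A.~J. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{Journal of the European Mathematical Society}, 25, 2023. arXiv:1908.00828.

\bibitem[Mallery et~al.(2026)]{mallery2026}
B.~Mallery, S.~Aeron, and J.~M. Murphy. Sparse dictionary learning for measure-valued data via linearized optimal transport: Efficient algorithms and sample complexity. arXiv:2610.12924, 2026.

\bibitem[Manole et~al.(2024)]{manole2024}
T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Annals of Statistics}, 52(3), 2024. arXiv:2107.12364.

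\bibitem[Monteiller et~al.(2019)]{monteiller2019}
P.~Monteiller, S.~Claici, E.~Chien, F.~Mirzazadeh, J.~Solomon, and M.~Yurochkin. Alleviating label switching with optimal transport. arXiv:1911.02053, 2019.

\bibitem[Mueller et~al.(2022)]{mueller2022}
M.~Mueller, S.~Aeron, J.~M. Murphy, and A.~Tasissa. Geometric sparse coding in Wasserstein space. arXiv:2210.12135, 2022.

\bibitem[Mueller et~al.(2023)]{mueller2023}
M.~Mueller, S.~Aeron, J.~M. Murphy, and A.~Tasissa. Geometrically regularized Wasserstein dictionary learning. In \emph{Topology, Algebra, and Geometry in Machine Learning}, PMLR 221:384--403, 2023.

\bibitem[Mueller et~al.(2024)]{mueller2024}
M.~Mueller, J.~M. Murphy, and A.~Tasissa. Locality regularized reconstruction: Structured sparsity and Delaunay triangulations. arXiv:2405.00837, 2024.

\bibitem[Schmitz et~al.(2018)]{schmitz2018}
M.~A. Schmitz, M.~Heitz, N.~Bonneel, F.~Ngol\`e, D.~Coeurjolly, M.~Cuturi, G.~Peyr\'e, and J.-L. Starck. Wasserstein dictionary learning: Optimal transport-based unsupervised nonlinear dictionary learning. \emph{SIAM Journal on Imaging Sciences}, 11(1):643--678, 2018.

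\bibitem[Tasissa et~al.(2023)]{tasissa2023}
A.~Tasissa, P.~Tankala, J.~M. Murphy, and D.~Ba. K-deep simplex: Manifold learning via local dictionaries. \emph{IEEE Transactions on Signal Processing}, 71, 2023.

\bibitem[Villani(2003)]{villani2003}
C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem[Werenski et~al.(2022)]{werenski2022}
M.~Werenski, R.~Jiang, A.~Tasissa, S.~Aeron, and J.~M. Murphy. Measure estimation in the barycentric coding model. In \emph{ICML}, 2022. arXiv:2201.12195.

\bibitem[Werenski et~al.(2025)]{werenski2025}
M.~Werenski, B.~Mallery, S.~Aeron, and J.~M. Murphy. Linearized Wasserstein barycenters: Synthesis, analysis, representational capacity, and applications. In \emph{AISTATS}, 2025. arXiv:2410.23602.

\end{thebibliography}

\newpage
\appendix

\section{Preliminary Lemmas}

\begin{lemma}\label{lem:basic}
Fix a dictionary $\tD$ and $\bs\in\Delta^m$. For a coupling $Y=(Y_k)$ with $Y_k\sim\tD_k$, write $\bar Y=\sum_ks_kY_k$ and $\cost(Y)=\sum_{k<l}s_ks_l\|Y_k-Y_l\|^2$.
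\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The minimal cost is $V:=\min_\nu\Rg(\tD,\bs;\nu)$, and the barycenters are the laws of $\bar Y$ for couplings of minimal cost.
\item If $Z\sim\nu$ and every pair $(Z,Y_k)$ is optimal, then $\|\bar Y-Z\|\le\Er(\tD,\bs;\nu)$.
\item $\big|\Rg(\tD,\bs;\nu)-\sum_ks_kM_2(\tD_k)+M_2(\nu)\big|\le2\sqrt{M_2(\nu)}\,\Er(\tD,\bs;\nu)$ for every $\nu$.
\item If $\tD_k=(\nabla\phi_k)_\#\nu$ for convex $\phi_k$ with Lipschitz gradients, and $\sum_ks_k\phi_k(\x)=|\x|^2/2$ on $\R^d$, then $\nu\in\bary(\tD,\bs)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every random vector $Z$,
\begin{equation}\label{eq:variance}
\sum_ks_k\|Y_k-Z\|^2=\cost(Y)+\|\bar Y-Z\|^2.
\end{equation}
Taking $Z=\bar Y$ gives $\cost(Y)\ge\Rg(\tD,\bs;\mathrm{law}(\bar Y))\ge V$. If instead the law of $Z$ is a barycenter and all pairs $(Z,Y_k)$ are optimal, the left side of \eqref{eq:variance} is $V$, so $\cost(Y)=V$ and $Z=\bar Y$. This proves (a).

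Given a barycenter $\hat\nu$, realize it as $\bar Y$ for a coupling of minimal cost, and glue on $Z\sim\nu$ so that $(Z,\bar Y)$ is optimal. Then \eqref{eq:variance} gives $\Rg(\tD,\bs;\nu)\le V+W_2^2(\nu,\hat\nu)$. For the coupling in (b), \eqref{eq:variance} gives $\|\bar Y-Z\|^2\le\Rg(\tD,\bs;\nu)-V$. Taking the infimum over $\hat\nu$ proves (b). For the same coupling, the expression inside the absolute value in (c) equals $-2\E\langle Z,\bar Y-Z\rangle$, so (c) follows from (b).

For (d), Young's inequality $\langle\z,\y\rangle\le\phi_k(\z)+\phi_k^*(\y)$ shows that for any $Z$ and $Y_k\sim\tD_k$,
\[
\sum_ks_k\|Y_k-Z\|^2\ge\sum_ks_k\Big(M_2(\tD_k)-2\int\phi_k^*\,d\tD_k\Big).
\]
Equality holds when $Z\sim\nu$ and $Y_k=\nabla\phi_k(Z)$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $Y_k\sim\tD_k$ be pairwise optimal and let $\ba,\bb\in\Delta^m$. Then the law of $\sum_ka_kY_k$ lies in $\bary(\tD,\ba)$, and the pair $(\sum_ka_kY_k,\sum_lb_lY_l)$ is optimal.
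\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:basic}(a). By gluing, any coupling of the two laws has the form $(\sum_ka_kY_k',\sum_lb_lY_l'')$, where $Y'$ and $Y''$ are copies of $Y$. Multiply the inequalities $\E\langle Y_k',Y_l''\rangle\le\E\langle Y_k,Y_l\rangle$ by $a_kb_l$ and sum.
\end{proof}

\begin{lemma}\label{lem:bregman}
Let $\psi$ be $\alpha$-strongly convex with $\beta$-Lipschitz gradient, and let $Z=\nabla\psi(X)$. Suppose $Y$ and $Y'$ have the same law, and the pairs $(Z,Y)$ and $(X,Y')$ are optimal. With $\kappa=\beta/\alpha$ and $\gamma=1-\beta+\alpha$,
\begin{align}
\|Y-X\|^2&\le\kappa\|Y'-X\|^2,\label{eq:breg1}\\
\|Y-Z\|^2&\ge\|X-Z\|^2+2\E\langle X-Z,Y'-X\rangle+\gamma\|Y'-X\|^2.\label{eq:breg2}
\end{align}
\end{lemma}

\begin{proof}
The function $b(\y,\x)=\psi(\y)-\psi(\x)-\langle\nabla\psi(\x),\y-\x\rangle$ lies between $\frac\alpha2|\y-\x|^2$ and $\frac\beta2|\y-\x|^2$. Since $Y$ and $Y'$ have the same law and $(Z,Y)$ is optimal,
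\[
0\le\|Y'-Z\|^2-\|Y-Z\|^2=2\E\,b(Y',X)-2\E\,b(Y,X)\le\beta\|Y'-X\|^2-\alpha\|Y-X\|^2.
\]
This gives \eqref{eq:breg1}. Since $(X,Y')$ is optimal, the right side is at most $(\beta-\alpha)\|Y'-X\|^2$. Expanding $\|Y'-Z\|^2$ about $X$ gives \eqref{eq:breg2}.
\end{proof}

\section{Proof of Theorem \ref{thm:identity}}

\begin{proof}
In case (i), let $\z,\x_j,\y_k$ be the means of $\mu,\D_j,\tD_k$. Taking expectations in Lemma \ref{lem:basic}(b) gives
\[
\sum_ks_k\y_k=\z=\sum_j\lambda_j\x_j,\qquad\x_j=\sum_ka_{jk}\y_k.
\]
The affine hull of the $m$ points $\y_k$ contains $m$ affinely independent points. So the $\y_k$ are affinely independent, and $\bs=\sum_j\lambda_j\ba_j$.

In case (ii), put $Z=\sum_ks_kY_k$ and $X_j=\sum_ka_{jk}Y_k$. These vectors are pairwise optimal by Lemma \ref{lem:flat}, so $Z=\sum_j\lambda_jX_j$ by Lemma \ref{lem:basic}(b). An affine dependence among the $X_j$ would give two weight vectors with the same average, and hence, by Lemma \ref{lem:flat}, with a common barycenter. Thus the $X_j$ are affinely independent in $L^2$, and the argument of case (i) applies to $Z,X_j,Y_k$.

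In both cases, Lemma \ref{lem:basic}(c) with zero reconstruction error yields
\begin{align*}
\Rg(\tD,\bs;\mu)&=\sum_j\lambda_j\sum_ka_{jk}M_2(\tD_k)-M_2(\mu)\\
&=\sum_j\lambda_j\big[\Rg(\tD,\ba_j;\D_j)+M_2(\D_j)\big]-M_2(\mu)\\
&=\sum_j\lambda_j\Rg(\tD,\ba_j;\D_j)+\Rg(\D,\lam;\mu).
\end{align*}
If all $\lambda_j>0$ and the last sum vanishes, each $\D_j$ is an atom of $\tD$. The $\D_j$ are distinct, so $\tD$ is a permutation of $\D$.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

\subsection{Part (i)}

We smooth the two-point measures $\frac12(\delta_{\x}+\delta_{-\x})$. Their geometry, that of $\R^2$ modulo a sign, is a known source of examples for barycenters; see \citet{monteiller2019}.

\begin{proof}
Let $\sigma$ be a uniform random sign, and let $U$ be uniform on $[0,1]^d$ and independent of $\sigma$. For an integer $\ell\ge1$, let $\xi_\ell$ be $(U_1^\ell,U_2,\dots,U_d)$ minus its mean, so that $|\xi_\ell|\le\sqrt d$. For $\eps>0$ the vector
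\[
X(\x,\bb,\ell):=\sigma\x+\bb+\eps\xi_\ell
\]
has an absolutely continuous law with mean $\bb$. This law is unchanged if $\x$ is replaced by $-\x$.

We claim that $X(\x,\bb,\ell)$ and $X(\x',\bb',\ell')$ form an optimal pair whenever $\langle\x,\x'\rangle\ge\eps\sqrt d\,(|\x|+|\x'|)$. Translations preserve optimality, so take $\bb=\bb'=0$. Any coupling can be written as $(\sigma\x+\eps\xi,\sigma'\x'+\eps\xi')$, where $(\sigma,\xi)$ and $(\sigma',\xi')$ are copies of $(\sigma,\xi_\ell)$ and $(\sigma,\xi_{\ell'})$. Let $\theta=\mathbb P(\sigma\ne\sigma')$. Since $\E\sigma\xi=\E\sigma'\xi'=0$, both $|\E\sigma\xi'|$ and $|\E\sigma'\xi|$ are at most $2\theta\sqrt d$. The pair $(\xi_\ell,\xi_{\ell'})$ is optimal, because it is monotone in each coordinate. So the expected inner product under the coupling is at most
\[
(1-2\theta)\langle\x,\x'\rangle+2\theta\eps\sqrt d\,(|\x|+|\x'|)+\eps^2\E\langle\xi_\ell,\xi_{\ell'}\rangle\le\langle\x,\x'\rangle+\eps^2\E\langle\xi_\ell,\xi_{\ell'}\rangle.
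\]
The stated pair attains the right side, which proves the claim.

Identify $\R^2$ with the span of $\be_1,\be_2$. The first three atoms of each dictionary are the laws of $X(\x,b\be_1,1)$ with the following parameters.
\[
\begin{array}{c|ccc|ccc}
&\tD_1&\tD_2&\tD_3&\D_1&\D_2&\D_3\\ \hline
\x&(4,0)&(5,6)&\pm(5,-6)&(5,6)&(21/5,-6/5)&(2,6)\\
b&0&3&-2&3&-2/5&3/2
\end{array}
\]
For $j\ge4$ let $\D_j=\tD_j$ be the law of $X((4,0),\bb_j,j)$, where $\bb_j=\be_{j-2}$ if $j\le d+2$ and $\bb_j=0$ otherwise. For $m\le d+2$, the means of $\D$ then span an affine space of dimension $m-2$. Fix $\eps$ so small that the claim applies to every pair of vectors in the table with positive inner product.

We have $\D_1=\tD_2$. The parameters of $\D_2$ are the average of those of $\tD_1$ and $\tD_3$ with weights $(\frac45,\frac15)$, using the sign $+$. The parameters of $\D_3$ are the average of those of $\tD_2$ and $\tD_3$ with weights $(\frac7{10},\frac3{10})$, using the sign $-$. The relevant inner products are $20$ and $11$. By Lemma \ref{lem:flat}, $\tD$ reconstructs every atom of $\D$.

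The vectors $(5,6)$, $(21/5,-6/5)$, $(2,6)$ and $(4,0)$ have pairwise positive inner products, so the random vectors $X_j$ defining $\D$ are pairwise optimal. They are affinely independent, because the functions $\sigma,1,U_1,U_1^4,\dots,U_1^m$ are linearly independent and the first three vectors are not collinear. By Lemma \ref{lem:flat} and uniqueness, the barycenters of $\D$ are the laws of $\sum_j\lambda_jX_j$, and different weights give barycenters at positive distance. So $\D$ is independent.

Finally, $\lam=\frac1{18}(1,15,2,0,\dots,0)$ gives $\sum_j\lambda_jX_j=X((4,0),0,1)$. Hence $\mu=\tD_1$ and $\bs=\be_1$ satisfy \eqref{eq:rep} with $\Rg(\tD,\bs;\mu)=0$. Since $\mu\ne\D_1$, we have $\Rg(\D,\lam;\mu)>0$.
\end{proof}

\subsection{Part (ii)}

\begin{proof}
We begin with $m=4$ and $d=2$. Let $\omega$ be either the standard Gaussian or the uniform measure on the centered disc with identity covariance. Write $\nu_\Sigma=(\Sigma^{1/2})_\#\omega$. For $\Sigma\succ0$ and $\Sigma'\succeq0$, the matrix
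\[
\T(\Sigma,\Sigma')=\Sigma^{-1/2}\big(\Sigma^{1/2}\Sigma'\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2}
\]
is the positive semidefinite solution of $\T\Sigma\T=\Sigma'$. Since $\omega$ is orthogonally invariant, $\T$ is an optimal map from $\nu_\Sigma$ to $\nu_{\Sigma'}$. By Lemma \ref{lem:basic}(b) and (d),
\begin{equation}\label{eq:criterion}
\nu_\Sigma\in\bary\big((\nu_{\Sigma_j})_j,\lam\big)\iff\sum_j\lambda_j\T(\Sigma,\Sigma_j)=\I.
\end{equation}
Suppose $0\prec a\I\preceq\Sigma_j\preceq b\I$ for all $j$. The map $\Sigma\mapsto\sum_j\lambda_j(\Sigma^{1/2}\Sigma_j\Sigma^{1/2})^{1/2}$ preserves $\{a\I\preceq\Sigma\preceq b\I\}$. As in \citet{agueh2011}, Brouwer's theorem gives a fixed point $\Sigma$. By \eqref{eq:criterion}, $\nu_\Sigma$ is the unique barycenter.

\emph{The generating dictionary.} Fix $0<\delta<\min\{1/3,\eta/12\}$. Let
\[
\Sigma_*=\begin{pmatrix}1&0\\0&\delta^4\end{pmatrix},\qquad
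\Sigma_{1},\Sigma_2=\begin{pmatrix}1+\delta^4/4&\pm(1+\delta^4)/2\\ \pm(1+\delta^4)/2&1/4+\delta^4\end{pmatrix},\qquad
\Sigma_3=\I,\qquad\Sigma_4=\tfrac14\I,
\]
and let $\D_j=\nu_{\Sigma_j}$. The maps $\T(\Sigma_*,\Sigma_1)$ and $\T(\Sigma_*,\Sigma_2)$ are $\left(\begin{smallmatrix}1&\pm1/2\\ \pm1/2&1\end{smallmatrix}\right)$. So $\mu=\nu_{\Sigma_*}$ is the barycenter for $\lam=(\frac12,\frac12,0,0)$, and
\[
\Rg(\D,\lam;\mu)=(1+\delta^4)/4>1/4.
\]
Write $|\bu|_\Sigma=(\bu^T\Sigma\bu)^{1/2}$. By Lemma \ref{lem:basic}(a) and Minkowski's inequality, the standard deviation of a coordinate under a barycenter is at most its largest value under an atom. Hence the covariance of every barycenter of $\D$ lies in the compact set
\[
\mathcal K=\{\Sigma:\ a\I\preceq\Sigma\preceq b\I,\ |\be_1|_\Sigma\le1+\delta^2,\ |\be_2|_\Sigma\le1\}
\]
for suitable $a,b>0$.

\emph{Independence.} Let $\nu_\Sigma$ be a barycenter of $\D$, and put $\T_j=\T(\Sigma,\Sigma_j)$. The matrices $\Sigma_1,\Sigma_2,\Sigma_3$ form a basis of the symmetric $2\times2$ matrices. Let $f$ be the linear functional with $f(\Sigma_j)=\sqrt{\det\Sigma_j}$ for $j\le3$. The same formula then holds for $j=4$. By the Cayley--Hamilton theorem, the square root of a $2\times2$ matrix $\mathbf Q\succ0$ is a positive multiple of $\mathbf Q+\sqrt{\det\mathbf Q}\,\I$. So $\T_j$ is a positive multiple of $P(\Sigma_j)$, where $P$ is the linear map
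\[
P(\mathbf C)=\mathbf C+f(\mathbf C)\mathbf N,\qquad\mathbf N=\sqrt{\det\Sigma}\,\Sigma^{-1}.
\]
Now $f\circ P=(1+f(\mathbf N))f$. By \eqref{eq:criterion} the range of $P$ contains $\I$, and $f(\I)=1$, so $1+f(\mathbf N)\ne0$. Thus $P(\mathbf C)=0$ forces $f(\mathbf C)=0$ and then $\mathbf C=0$. It follows that $\T_1,\T_2,\T_3$ are linearly independent. Since $\T_4=\T_3/2$, equation \eqref{eq:criterion} determines $\lambda_1$, $\lambda_2$ and $\lambda_3+\lambda_4/2$, and hence all four weights.

\emph{The competitor.} For $0<\varphi<\pi/4$, put
\begin{gather*}
\bu_1=\be_1,\qquad\bu_2,\bu_3=(\pm\sin\varphi,\cos\varphi),\\
c_1=1-\tan^2\varphi,\qquad c_2=c_3=\frac1{2\cos^2\varphi},\qquad h_1=1+2\delta,\qquad h_2=h_3=\frac1\delta.
\end{gather*}
The matrices $\bu_k\bu_k^T$ form a basis of the symmetric matrices, and $\sum_kc_k\bu_k\bu_k^T=\I$. For $\tau\ge0$ let $\tD_k=\nu_{\tilde\Sigma_k}$, where
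\[
\tilde\Sigma_k=h_k^2\bu_k\bu_k^T+\tau\I\quad(k\le3),\qquad\tilde\Sigma_4=\tau\I.
\]
First take $\tau=0$. For $\Sigma\in\mathcal K$ the four maps $\T(\Sigma,\tilde\Sigma_k)$ are $h_k\bu_k\bu_k^T/|\bu_k|_\Sigma$ for $k\le3$, and $0$. They form an affine basis, in which $\I$ has coordinates
\[
s_k=c_k|\bu_k|_\Sigma/h_k>0\quad(k\le3),\qquad s_4=1-s_1-s_2-s_3.
\]
As $\varphi\to0$, uniformly on $\mathcal K$,
\[
s_1+s_2+s_3\to\frac{|\be_1|_\Sigma}{1+2\delta}+\delta|\be_2|_\Sigma\le\frac{1+\delta^2}{1+2\delta}+\delta<1,
\]
where the last step uses $\delta<1/3$. At $\Sigma=\Sigma_*$,
\[
\sum_ks_k\tr\tilde\Sigma_k-\tr\Sigma_*\to(1+2\delta)+\delta-(1+\delta^4)<3\delta.
\]
Fix $\varphi>0$ so small that $s_4>0$ on $\mathcal K$ and the left side of the last display is below $3\delta$. The map $\T$ is continuous and $\mathcal K$ is compact. So for small $\tau>0$ the four maps still form an affine basis for every $\Sigma\in\mathcal K$, the coordinates of $\I$ are still positive, and the bound $3\delta$ still holds. For such $\tau$, the atoms of $\tD$ are absolutely continuous, and $\tD$ contains $\D$ by \eqref{eq:criterion}. By Lemma \ref{lem:basic}(c),
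\[
\Rg(\tD,\bs;\mu)<3\delta<\eta\,\Rg(\D,\lam;\mu).
\]

\emph{Larger $m$ and $d$.} By Lemma \ref{lem:basic}(a), embedding $\R^2$ in $\R^d$ changes no barycenter. For $m>4$, take $\omega$ uniform on the disc and let $N=m-4$. For a large $\Theta$ and $\z\in[0,1]^N$, define
\[
\Gamma(\nu,\z)=\frac1{N+1}\Big(\nu+\sum_{l=1}^N\delta_{(l\Theta+z_l)\be_1}\Big).
\]
Replace each atom $\nu$ of $\D$ and $\tD$ by $\Gamma(\nu,0)$, and append the atoms $\Gamma(\delta_0,\be_l)$, $l=1,\dots,N$, to both dictionaries. Every atom gives equal mass to the same $N+1$ clusters. The clusters have diameter at most some $\varrho$ that does not depend on $\Theta$. Choose $\Theta$ so that their mutual distances are at least some $g>\varrho\sqrt m$.

We claim that a coupling $Y$ of minimal cost, for either dictionary and any weights $\bs$, keeps all $Y_k$ with $s_k>0$ in a common cluster. Choose $k_0$ with $s_{k_0}\ge1/m$. Let $\Omega_k$ be the event that $Y_k$ and $Y_{k_0}$ lie in different clusters, and let $\theta_k$ be its probability. The two cluster labels have the same law and agree off $\Omega_k$, so they also have the same law on $\Omega_k$. We can therefore resample $Y_k$ on $\Omega_k$, preserving its law, so that it lies in the cluster of $Y_{k_0}$. Do this for every $k$. The pair $(Y_k,Y_l)$ changes only on $\Omega_k\cup\Omega_l$, where its new squared distance is at most $\varrho^2$. The old squared distance of $(Y_k,Y_{k_0})$ on $\Omega_k$ was at least $g^2$. So the cost changes by at most $\sum_ks_k\theta_k(\varrho^2-g^2/m)$. This is negative unless all $s_k\theta_k=0$, which proves the claim.

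The cost is thus minimized cluster by cluster, and pairs involving a Dirac mass contribute constants. Write a weight vector as $(\theta\lam,\z)$ with $\lam\in\Delta^4$ and $\theta=1-\sum_lz_l$. Its only barycenter is $\Gamma((\theta\,\mathrm{id})_\#\nu,\z)$, where $\nu$ is the barycenter of the original four atoms with weights $\lam$. This formula shows that independence and containment persist. At $\z=0$ both regularizers are divided by $N+1$, so their ratio is unchanged.
\end{proof}

For $\varphi=\tau=0$ the planar competitor has only three distinct atoms. By \eqref{eq:criterion} and the limits computed above, these three contain $(\D_1,\D_2,\D_3)$ and violate \eqref{eq:ineq}. However, two of them are supported on orthogonal lines, so their barycenters are not unique.

\section{Proof of Theorem \ref{thm:stable}}

The proof shows that $\bs$ differs from $\sum_j\lambda_j\ba_j$ by a small multiple of the defect $\sum_j\lambda_jr_j$ itself, so that the resulting error can be absorbed.

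\begin{proof}
Let $Z\sim\mu$, $X_j\sim\D_j$ and $Y_k\sim\tD_k$, with all pairs $(Z,X_j)$ and $(Z,Y_k)$ optimal. Under \textbf{A2} we take $Z=\nabla\psi_j(X_j)$. In the one-dimensional case of \textbf{A0} we take all variables to be quantile functions. By Lemma \ref{lem:basic}(b), $Z=\sum_j\lambda_jX_j$. Also choose $Y'_{jk}\sim\tD_k$ with $(X_j,Y'_{jk})$ optimal. By the same lemma,
\begin{equation}\label{eq:residual}
\Big\|\sum_ks_kY_k-Z\Big\|\le\eps_0,\qquad\Big\|\sum_ka_{jk}(Y'_{jk}-X_j)\Big\|\le\eps_j.
\end{equation}
Write
\begin{gather*}
W_{jk}=W_2(\D_j,\tD_k),\qquad w_j=\sum_ka_{jk}W_{jk}\le\sqrt{r_j}\le H,\qquad\bar Y_j=\sum_ka_{jk}Y_k,\\
\bar r=\sum_j\lambda_jr_j,\qquad\bar\eps=\eps_0+\sum_j\lambda_j\eps_j.
\end{gather*}
Since $\gamma\le1\le GL$, condition \eqref{eq:small} gives $\kappa KH^2\le1/40$.

\emph{Step 1: Affine coordinates.} Under \textbf{A0}, regard $\Phi$ as a function of random vectors, through their means or as quantile functions. Under \textbf{A1}--\textbf{A2}, define
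\[
\Phi(Y)=\E\big[F(Z)+\nabla F(Z)(Y-Z)\big].
\]
In each case $\Phi$ is affine and $G$-Lipschitz from $L^2$ to $\ell^1$. Put $\bv_j=\Phi(\bar Y_j)-\Phi(X_j)$. We claim that
\begin{align}
\|\Phi(X_j)-\be_j\|_1&\le KL^2/2,\label{eq:chart1}\\
\|\Phi(Y_k)-\Phi(X_j)\|_1&\le\sqrt\kappa\,GW_{jk},\label{eq:chart2}\\
\|\bv_j\|_1&\le G\eps_j+\kappa Kr_j+\sqrt\kappa\,KLw_j.\label{eq:chart3}
\end{align}
Under \textbf{A0} these follow from \eqref{eq:residual}, because $\Phi(X_j)=\be_j$ and $\Phi(Y_k)=\Phi(Y'_{jk})$. Under \textbf{A1}--\textbf{A2}, \eqref{eq:chart1} is Taylor's theorem, and \eqref{eq:chart2} follows from the bound $\|Y_k-X_j\|\le\sqrt\kappa\,W_{jk}$ in \eqref{eq:breg1}. For \eqref{eq:chart3}, expand both sides of
\[
\sum_ka_{jk}\E F(Y_k)=\sum_ka_{jk}\E F(Y'_{jk})
\]
to first order about $X_j$. The remainders have norm at most $\kappa Kr_j/2$ and $Kr_j/2$. The linear term on the right has norm at most $G\eps_j$, by \eqref{eq:residual} and \textbf{A1} with $\nu=\D_j$. Hence
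\[
\big\|\E\big[\nabla F(X_j)(\bar Y_j-X_j)\big]\big\|_1\le G\eps_j+\kappa Kr_j.
\]
Replacing $\nabla F(X_j)$ by $\nabla F(Z)$ turns this expectation into $\bv_j$. It changes it by at most $K\|X_j-Z\|\,\|\bar Y_j-X_j\|\le\sqrt\kappa\,KLw_j$, which proves \eqref{eq:chart3}.

\emph{Step 2: The competitor is well conditioned.} Let $\A$ and $\B$ be the $m\times m$ matrices with columns $\ba_j$ and $\Phi(Y_k)$, respectively. The $j$th column of $\B\A$ is $\Phi(\bar Y_j)$. By \eqref{eq:chart1} and \eqref{eq:chart3},
\[
\|\B\A\be_j-\be_j\|_1\le\tfrac14+\tfrac52\kappa KH^2\le\tfrac12.
\]
So $\|\B\A\x\|_1\ge\|\x\|_1/2$ for all $\x\in\R^m$, and $\A$ is invertible. As its columns lie in $\Delta^m$,
\begin{equation}\label{eq:inverse}
\|\x\|_1\le\|\A^{-1}\x\|_1\le2\|\B\x\|_1\qquad(\x\in\R^m).
\end{equation}

\emph{Step 3: A bound on $w_j$ that is linear in $r_j$.} For $k\ne l$, apply \eqref{eq:inverse} to $\be_k-\be_l$ and use \eqref{eq:chart2}. This gives $1\le\sqrt\kappa\,G(W_{jk}+W_{jl})$. Fix $j$ and let $k_0$ minimize $W_{jk}$. Every $k\ne k_0$ then has $2\sqrt\kappa\,GW_{jk}\ge1$, so
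\[
\sum_{k\ne k_0}a_{jk}W_{jk}\le2\sqrt\kappa\,Gr_j.
\]
By \eqref{eq:residual} and the triangle inequality, $a_{jk_0}W_{jk_0}\le\eps_j+\sum_{k\ne k_0}a_{jk}W_{jk}$. Therefore
\[
\min_kW_{jk}\le w_j\le\eps_j+4\sqrt\kappa\,Gr_j,
\]
which is the first bound in \eqref{eq:atoms}. Substitute it into \eqref{eq:chart3}. Since $GL\ge1$ and $\sqrt\kappa\,KL\le1/(40L)\le G$, we obtain
\begin{equation}\label{eq:v}
\|\bv_j\|_1\le2G\eps_j+5\kappa KGLr_j\le2G\eps_j+\frac{\gamma r_j}{8H^2}.
\end{equation}

\emph{Step 4: Composing the weights.} Let $\lam'=\A^{-1}\bs$. Its entries may be negative, but they sum to one. Since $\sum_j\lambda_j\Phi(X_j)=\Phi(Z)$,
\[
\B(\bs-\A\lam)=\Phi\Big(\sum_ks_kY_k\Big)-\Phi(Z)-\sum_j\lambda_j\bv_j.
\]
By \eqref{eq:inverse}, \eqref{eq:residual} and \eqref{eq:v},
\begin{equation}\label{eq:weights}
\|\lam'-\lam\|_1\le4G\bar\eps+\frac{\gamma\bar r}{4H^2}.
\end{equation}

\emph{Step 5: Comparing the regularizers.} Let $\omega=\delta_0$ under \textbf{A0} and $\omega=\mu$ under \textbf{A1}--\textbf{A2}. In both cases $W_2(\D_j,\omega)\le L$. Define $\bc\in\R^m$ by $c_k=W_2^2(\tD_k,\omega)$. Minkowski's inequality gives
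\[
0\le\langle\ba_j,\bc\rangle\le(\sqrt{r_j}+L)^2\le4H^2.
\]
The entries of $\lam'-\lam$ sum to zero, so $|\sum_j(\lambda'_j-\lambda_j)\langle\ba_j,\bc\rangle|\le2H^2\|\lam'-\lam\|_1$. With \eqref{eq:weights}, this yields
\begin{equation}\label{eq:compare}
\langle\bs,\bc\rangle=\sum_j\lambda_j'\langle\ba_j,\bc\rangle\ge\sum_j\lambda_j\langle\ba_j,\bc\rangle-8GH^2\bar\eps-\frac\gamma2\bar r.
\end{equation}
Under \textbf{A1}--\textbf{A2}, the left side is $\Rg(\tD,\bs;\mu)$. Apply \eqref{eq:breg2} to $X_j,Y_k,Y'_{jk}$, average with weights $a_{jk}$, and use \eqref{eq:residual} to get
\[
\langle\ba_j,\bc\rangle\ge W_2^2(\D_j,\mu)-2L\eps_j+\gamma r_j.
\]
Under \textbf{A0}, Lemma \ref{lem:basic}(c) gives $\Rg(\D,\lam;\mu)=\sum_j\lambda_jM_2(\D_j)-M_2(\mu)$, so $M_2(\mu)\le L^2/4$. The same lemma then gives
\[
\Rg(\tD,\bs;\mu)\ge\langle\bs,\bc\rangle-M_2(\mu)-L\eps_0,\qquad\langle\ba_j,\bc\rangle\ge M_2(\D_j)+r_j-L\eps_j.
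\]
In either case, combining these bounds with \eqref{eq:compare} yields
\[
\Rg(\tD,\bs;\mu)\ge\Rg(\D,\lam;\mu)+\frac\gamma2\bar r-(8GH^2+2L)\bar\eps.
\]
Since $L\le GH^2$, this proves \eqref{eq:stable}.

\emph{Step 6: No atom is far away.} By \eqref{eq:inverse}, \eqref{eq:chart1} and \eqref{eq:chart2},
\[
c_k=\langle\A^{-1}\be_k,\A^T\bc\rangle\le8H^2\|\Phi(Y_k)\|_1\le8H^2\big(2+\sqrt\kappa\,GW_{jk}\big).
\]
Put $N=\sqrt\kappa\,GH^2\ge H$. If $W_{jk}>H$, the triangle inequality gives $(W_{jk}-H)^2\le c_k$, and so $W_{jk}^2\le10NW_{jk}+15N^2$. Thus $W_{jk}\le12N$ in all cases.
\end{proof}

\section{Proof of Proposition \ref{prop:examples}}

\begin{proof}
Each atom is within $O(h)$ of $\nu$. A barycenter $\mu$ satisfies $\Rg(\D,\lam;\mu)\le\Rg(\D,\lam;\nu)=O(h^2)$. So it is within $O(h)$ of some atom, and hence of $\nu$ and of every atom, uniformly in $\lam$.

Let $g_i=u_i-u_m$ for $i<m$, and let $g=(g_1,\dots,g_{m-1})$. By Taylor's theorem,
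\[
\int g_i\,d\D_j-\int g_i\,d\D_m=h\langle\nabla g_i,\nabla g_j\rangle_{L^2(\nu)}+O(h^2)\qquad(i,j<m).
\]
The Gram matrix on the right is invertible. For small $h$ there is therefore an affine map, with linear part of norm $O(1/h)$, sending $\int g\,d\D_j$ to $\be_j$ for all $j$. Let $F$ be its composition with $g$. Then \textbf{A1} holds with $L=Ch$ and $G=K=C/h$, for some $C\ge1$ that does not depend on $h$.

Let $\phi_j(\x)=|\x|^2/2+hu_j(\x)$. Its strong convexity and smoothness constants are $1+O(h)$. In case (a), Lemma \ref{lem:basic}(d) shows that $\nu$ is a barycenter, and we take $\psi_j=\phi_j^*$.

In case (b), let $X\sim\nu$ and $X_j=\nabla\phi_j(X)$. Every convex combination of $X_1,\dots,X_m$ is the image of $X_j$ under a map that acts coordinatewise, with slopes $1+O(h)$. Such a map is the gradient of a function as in \textbf{A2}. In particular the $X_j$ are pairwise optimal. The optimal plan for each pair is unique, by \eqref{eq:breg1} with $Y'=X$. A coupling of minimal cost must be optimal on each pair with positive weights. So by Lemma \ref{lem:basic}(a), the only barycenter is the law of $\sum_j\lambda_jX_j$.

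In case (c), the atoms and their barycenters are Gaussians within $O(h)$ of $\nu$, so their covariances differ from that of $\nu$ by $O(h)$. The optimal map between two of them is affine, with linear part $\T(\Sigma,\Sigma')$ as in Appendix \ref{app:counter}. This matrix is $\I+O(h)$, because $\T$ is smooth on pairs of positive definite matrices.
\end{proof}

\section{Proof of Theorem \ref{thm:recovery}}

We apply Theorem \ref{thm:stable} twice, first to confine the competitor to a bounded region and then to locate its atoms.

\begin{proof}
Dilating $\R^d$ by $1/L$ replaces $(L,G,K)$ by $(1,GL,KL^2)$ and preserves $\gamma$ and $\kappa$. So assume $L=1$. Write $q=q(t)$ and $\eta=t+\rho/q$, so that $\rho\le\eta\le c_0\le t_0\le1/16$. The symbol $\lesssim$ hides constants depending only on $G,p,\gamma,\kappa$, and $c_0$ is decreased finitely many times in terms of these. Every barycenter of $\D$ is within distance $1$ of every atom. This is part of \textbf{A1}, and under \textbf{A0} it follows from the bound on second moments.

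\emph{Step 1: Removing the noise.} Let $\bS=(\bs_1,\dots,\bs_n)$, and put
\[
R_i=\Rg(\D,\lam_i;\mu_i^*)\le1,\qquad\tilde R_i=\Rg(\tD,\bs_i;\mu_i^*),\qquad x_i=\Er(\tD,\bs_i;\mu_i^*).
\]
Let $R$, $\tilde R$ and $x^2$ be the averages of $R_i$, $\tilde R_i$ and $x_i^2$, with $x\ge0$. Exchanging $\mu_i$ and $\mu_i^*$ changes $\Er$ and $\sqrt\Rg$ by at most $\rho$. Hence
\[
\Ob(\tD,\bS)/\rho\le\Ob(\D,\Lam)/\rho\le R+4\rho\le5.
\]
Likewise $x_i^2/(2\rho)\le\Er(\tD,\bs_i;\mu_i)^2/\rho+\rho$. By the Cauchy--Schwarz inequality, $\tilde R$ exceeds the average of $\Rg(\tD,\bs_i;\mu_i)$ by at most $2\sqrt5\,\rho+\rho^2\le6\rho$. Together these give
\begin{equation}\label{eq:energy}
\frac{x^2}{2\rho}+\tilde R\le R+11\rho\le12.
\end{equation}
We also need that
\begin{equation}\label{eq:pure}
(\lam_i)_j\ge1-\tau\ \text{ and }\ \tau\le\tfrac12\quad\Longrightarrow\quad W_2(\mu_i^*,\D_j)\le2\tau.
\end{equation}
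Indeed, Lemma \ref{lem:basic}(b) and the triangle inequality give
\[
(\lam_i)_jW_2(\mu_i^*,\D_j)\le\sum_{l\ne j}(\lam_i)_lW_2(\mu_i^*,\D_l)\le\tau.
\]

\emph{Step 2: Confinement.} Fix $j$. At least $pn$ indices have $(\lam_i)_j\ge1-t_0$. By \eqref{eq:energy}, one of them satisfies $x_i^2/(2\rho)+\tilde R_i\le12/p$. Take $\ba_j=\bs_i$. By \eqref{eq:pure},
\[
\eps_j\le\sqrt{24\rho/p}+\frac1{8G},\qquad\sqrt{r_j}\le\sqrt{12/p}+1=:H_0.
\]
For small $c_0$, condition \eqref{eq:small} holds with $H_0$. Apply Theorem \ref{thm:stable} with $\mu=\mu_1^*$. The second bound in \eqref{eq:atoms} gives
\[
W_2(\tD_k,\D_j)\le H:=12\sqrt\kappa\,GH_0^2\qquad\text{for all }j,k.
\]
Note that $H$ does not depend on $t$ or $q$.

\emph{Step 3: Location.} We choose the $\ba_j$ anew. At least $qn$ indices have $(\lam_i)_j\ge1-t$, and one of them satisfies $x_i\le x/\sqrt q$. Take $\ba_j=\bs_i$. Then $r_j\le H^2$ by Step 2, while \eqref{eq:pure} and \eqref{eq:energy} give
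\[
\eps_j\le x/\sqrt q+2t\le\sqrt{24\eta}+2\eta.
\]
For small $c_0$, condition \eqref{eq:small} holds with $H$. Apply \eqref{eq:stable} to each $(\mu_i^*,\lam_i,\bs_i)$ and average over $i$. The average of $(\lam_i)_j$ is at least $p(1-t_0)\ge p/2$, and the average of $x_i$ is at most $x\le x/\sqrt q$. So
\[
\tilde R\ge R+\frac{\gamma p}4\sum_jr_j-20GH^2\Big(\frac x{\sqrt q}+t\Big).
\]
Combine this with \eqref{eq:energy} and with $20GH^2x/\sqrt q\le x^2/(4\rho)+400G^2H^4\rho/q$ to get
\[
\frac{x^2}{4\rho}+\frac{\gamma p}4\sum_jr_j\le11\rho+20GH^2t+400G^2H^4\frac\rho q\lesssim\eta.
\]
Thus $r_j\lesssim\eta$ and $x/\sqrt q\lesssim\sqrt{\eta\rho/q}\le\eta$, so $\eps_j\lesssim\eta$. The first bound in \eqref{eq:atoms} now gives $\min_kW_2(\tD_k,\D_j)\le C_0\eta$ for every $j$.

It remains to match the atoms. For $j\ne l$ we have
\[
2=\|\be_j-\be_l\|_1\le G\,W_2(\D_j,\D_l)+K/2,
\]
by the Lipschitz property of $\Phi$ under \textbf{A0} and by Taylor's theorem under \textbf{A1}. So $W_2(\D_j,\D_l)\ge1/G$. Once $2C_0c_0<1/G$, different atoms of $\D$ have different nearest atoms in $\tD$, and this defines the permutation.
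\end{proof}

\end{document}
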